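# Compressed sensing radar detectors at vanishing false alarm rates under incoherent Fourier designs: a concentration of measure perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased LASSO detector of Na et al. sets its threshold by a replica formula derived for Haar distributed matrices. Radar matrices are of Fourier type, and radar false alarm rates are often of order $1/N$ or lower, where $N$ is the number of cells. We prove that the threshold is asymptotically correct in this setting. The matrix may be any deterministic partial Fourier matrix on a finite abelian group, with coherence at most $N^{-b}$ for some $b>0$ and compression rate bounded away from $0$ and $1$. The noise is white Gaussian with known variance. The scene has i.i.d. circularly symmetric entries from a class containing the Swerling models, and the number of targets may be proportional to $N$. For every fixed $B$ and every level $\alpha\ge\exp(-(\ln N)^B)$, the false alarm probability of each cell is $\alpha(1+o(1))$. At levels of order $1/N$, the number of false alarms is asymptotically Poisson. This holds for the exact LASSO when the expected fraction of active or nearly active cells stays below the compression rate. It holds for every regularization parameter when a vanishing ridge term is added. We also show that coherence tending to zero is not sufficient.

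***Key words:*** compressed sensing, radar detection, debiased LASSO, partial Fourier matrix, false alarm rate, moderate deviations

## 1 Introduction

A compressed sensing radar observes a scene $x_0\in\mathbb C^N$ through
$$y=Ax_0+\xi',\qquad \xi'\sim\mathcal{CN}(0,\sigma^2I_M).\tag{1}$$
The $M\times N$ steering matrix is row-orthogonal, $AA^H=I_M$, and $\gamma=M/N$ is the compression rate. Na et al. [1] single out three sources of such matrices:

1. Pulse Doppler radar with missing pulses gives a partial Fourier matrix.
2. Frequency agile radar [2] gives a two-dimensional partial Fourier matrix.
3. Sub-Nyquist radar gives a Kronecker product of partial Fourier matrices.

In each cell $j$, one must test $\mathcal H_{0,j}:x_{0,j}=0$ against $\mathcal H_{1,j}:x_{0,j}\neq0$ at a prescribed false alarm rate $\alpha$. The detector of [1], called CROD, corrects the LASSO solution $\hat x$ to
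$$\hat x^{\rm d}=\hat x+\Lambda^{-1}A^H(y-A\hat x)$$
and treats $\hat x^{\rm d}-x_0$ as Gaussian. Following [3], it obtains $\Lambda$ and the variance from statistical mechanics calculations for a Haar distributed $A$.

Rigorous results of this kind exist for Gaussian matrices [4, 5, 7], with a radar application in [6], and for rotationally invariant matrices [8]. Universality theorems cover structured matrices for first-order methods [9, 10, 11], strongly convex penalties [9] and basis pursuit [12]. For random Fourier rows, the debiased LASSO is asymptotically Gaussian when the sparsity is smaller than $M$ by logarithmic factors [13].

At linear sparsity, the available Gaussian limits are weak limits, and they justify a threshold for fixed $\alpha$. A radar that tolerates one false alarm per scan needs $\alpha\approx1/N$. An empirical limit law is unchanged if $\sqrt N$ cells are modified arbitrarily, so it gives no information at this level. What is needed is a tail estimate with small *relative* error, for a single cell and for the matrix actually used.

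This paper makes two contributions.

First, we prove such an estimate for CROD with incoherent Fourier-type matrices and i.i.d. scenes, under either of two tuning conditions given in Section 2.2. The matrix need not be random. The errors in any fixed number of cells can be coupled with independent Gaussian variables, outside an event of probability smaller than every power of $N$. We also exhibit Kronecker matrices with vanishing coherence on which the threshold fails by almost a factor $N$.

Second, the method uses neither replicas nor message passing. We show that every Lipschitz diagonal function of the data that respects the symmetries of $A$ is free from $A^HA$ in an entrywise sense. This applies directly to a smoothed indicator of the LASSO support. A Poincaré inequality then shows that the selected columns are well conditioned, with no restricted isometry assumption.

Section 2 presents the detector and the results, and Section 3 derives them. Section 4 treats the radar examples and the counterexample. Section 5 concludes.

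We write $\ell=\ln N$, $P=A^HA$, $P^\perp=I-P$, $\Psi=P-\gamma I$ and $\mu=\max_{j\ne k}|P_{jk}|$. We call $\mu$ the coherence. The target density is $\rho=\mathbb P(x_{0,j}\neq0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

## 2 Design and analysis of the detector

### 2.1 Debiased LASSO detector

We allow a ridge parameter $\varepsilon\ge0$.

> **Algorithm 1 (CROD).** Input: $y$, $A$, $\lambda$, $\varepsilon$, $\sigma^2$, $\alpha$.
>
> 1. Compute a minimizer $\hat x$ of $\frac12\|y-Ax\|^2+\lambda\|x\|_1+\frac\varepsilon2\|x\|^2$, and set $v=A^H(y-A\hat x)$.
> 2. Let $\hat\Lambda\in(0,\gamma]$ solve $\rho_{\rm CA}(\Lambda)=\frac{\gamma-\Lambda}{1-\Lambda}$, where
> $$\rho_{\rm CA}(\Lambda)=\frac1{2N}\sum_{k:\hat x_k\ne0}\Big(\frac{\Lambda}{\Lambda+\varepsilon}+\frac{\Lambda}{\Lambda+\varepsilon+\lambda/|\hat x_k|}\Big).$$
> 3. Set
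> $$\hat x^{\rm d}=\hat x+\frac v{\hat\Lambda},\qquad \hat\sigma_w^2=\sigma^2+\frac{(1-\hat\Lambda)^2}{(1-\gamma)\hat\Lambda^2}\,\frac{\|v\|^2}{N}.$$
> 4. Declare a target in cell $j$, written $\varphi_j=1$, if $|\hat x_j^{\rm d}|^2>\hat\sigma_w^2\ln(1/\alpha)$.

If Step 2 has no solution, the output is arbitrary. For $\varepsilon=0$ this is the algorithm of [1], with its variance formula simplified. The algorithm does not use the law of the scene.

### 2.2 Design model

**Definition 2.1.** A sequence of deterministic matrices follows the *incoherent transitive design model* if, for fixed $\gamma_0,b>0$:

- $AA^H=I_M$ and $\gamma_0\le\gamma\le1-\gamma_0$;
- $\mu\le N^{-b}$;
- the group $\Gamma$ of unitary monomial matrices that commute with $P$ permutes the cells transitively.

A monomial matrix has one non-zero entry in each row and column. Every partial Fourier matrix on a finite abelian group satisfies the last condition, because translations commute with $P$.

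**Definition 2.2.** A scene is *admissible* if it is independent of the noise, its entries are i.i.d. copies of a circularly symmetric variable $x$, and
$$\big|\mathbb E[x\mid x+\xi=u]\big|\le\theta|u|+K_0\quad\text{for all }u\in\mathbb C.$$
Here $\xi\sim\mathcal{CN}(0,\sigma^2)$ is independent of $x$, and $\theta<1$ and $K_0$ are fixed. The law of $x$ may depend on $N$.

Bounded amplitudes (including Swerling 0), Gaussian amplitudes (Swerling I) and Swerling III amplitudes are admissible, uniformly in $\rho$.

We fix $\sigma,\lambda>0$ and assume one of two tuning conditions.

- **(C1)** $\varepsilon=0$, and $\mathbb P(|v_j|>\lambda-\delta_0)\le\gamma-\delta_0$ for a fixed $\delta_0\in(0,\lambda)$.
- **(C2)** $\ell^{-3/2}\le\varepsilon\le1$.

For $\varepsilon=0$, active cells have $|v_j|=\lambda$. So (C1) asks that, on average and with a margin, fewer than $M$ cells be active or nearly active. Appendix B proves the following criteria.

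**Proposition 2.3.** *Under Definitions 2.1 and 2.2, the LASSO satisfies (C1) for large $N$ if either of the following holds with a fixed $c_1>0$:*

1. $\lambda^2\ge\sigma^2+\min\{\mathbb E|x|^2,\,2\lambda\mathbb E|x|/\gamma\}+c_1$;
2. *the solution with $\varepsilon=\ell^{-3/2}$ has on average at most $(\gamma-c_1)N$ non-zero entries.*

Below, the constants $c,C>0$ depend only on the fixed parameters, and $N$ is large.

### 2.3 False alarm probability

**Theorem 2.4.** *Assume Definitions 2.1 and 2.2, and either (C1) or (C2). Fix an integer $m\geq1$ and $B\ge1$. There is a deterministic $\tau_N\ge\sigma^2$ with the following property. For every set $\mathcal I$ of $m$ cells, one can construct i.i.d. variables $w_j\sim\mathcal{CN}(0,\tau_N)$, $j\in\mathcal I$, independent of $(x_{0,j})_{j\in\mathcal I}$, such that*
$$\max_{j\in\mathcal I}|\hat x_j^{\rm d}-x_{0,j}-w_j|+|\hat\sigma_w^2-\tau_N|\le\exp(-c\,\ell^{1/20})$$
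*with probability at least $1-\exp(-\ell^B)$.*

**Corollary 2.5.** *Under the same assumptions, let $\rho$ be bounded away from $1$.*

1. *Uniformly over sets $\mathcal I$ of $m$ cells and over $\exp(-\ell^B)\le\alpha<1$,*
$$\mathbb P(\varphi_j=1\ \forall j\in\mathcal I\mid x_{0,j}=0\ \forall j\in\mathcal I)=\alpha^m\big(1+O(e^{-c\ell^{1/20}})\big).$$
2. *If $N(1-\rho)\alpha\to a\in(0,\infty)$, the number of false alarms converges in law to ${\rm Poisson}(a)$.*
3. *For every real $s$,*
$$\mathbb P\Big(\max_j|\hat x^{\rm d}_j-x_{0,j}|^2\le\hat\sigma_w^2(\ln N+s)\Big)\to\exp(-e^{-s}).$$

*Proof.* Apply Theorem 2.4 with $B+1$, and put $t=\sqrt{\ln(1/\alpha)}$. Outside the exceptional event, $\{|\hat x_j^{\rm d}-x_{0,j}|>\hat\sigma_wt\}$ lies between the events $\{|w_j|>\sqrt{\tau_N}(t\pm h)\}$, where $h=C(1+t)e^{-c\ell^{1/20}}$. These have probability $\alpha(1+O(h(1+t)))$, and they are independent over $j\in\mathcal I$. The exceptional probability is $O(\alpha^me^{-\ell})$. This proves the first claim.

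The same comparison shows that the $m$-th factorial moment of the number of false alarms tends to $a^m$. For the number of cells violating the inequality in the third claim, it tends to $e^{-sm}$. Both counts therefore have Poisson limits. ∎

Some rate of decay of the coherence is necessary. Section 4.2 proves the following.

**Proposition 2.6.** *For every $\beta>0$ there are Kronecker products of partial Fourier matrices with $\gamma\to1/2$ and $\mu=O(\ell^{-1/3})$, a Swerling I scene and a $\lambda$ satisfying (C1), such that CROD at level $\alpha=1/N$ has false alarm probability at least $N^{-\beta}$ in every cell.*

### 2.4 Comparison with existing guarantees

| Approach | Matrix | Linear sparsity | Conclusion |
|---|---|---|---|
| [1, 3] | Haar | yes | replica prediction |
| [4, 5, 7] | Gaussian | yes | weak limit |
| [8] | rotationally invariant | yes | weak limit |
| [9] | nearly deterministic | yes | empirical limit, with strong convexity |
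| [13] | random Fourier rows | no | cell-wise normality |
| Theorem 2.4 | deterministic, incoherent, transitive | yes | cell-wise tails, under (C1) or (C2) |

Several of these works allow deterministic scenes, which we do not.

The proof borrows several ideas. Freeness between Fourier matrices and *independent* random diagonals is known [14, 15]. Our diagonals depend on $A$ through the optimization problem. Deducing normality from a concentrated gradient is the idea of second-order Poincaré inequalities [16], and a related argument is used for debiasing in [7]. Our coupling is a martingale embedding as in [17]. The passage from strong couplings to relative tail errors follows [18]. Lipschitz extension of LASSO-type maps from a good event appears in [19].

## 3 Derivation of the cell-wise Gaussian law

### 3.1 Main results

**Reduction to Gaussian variables.** Since $AA^H=I$, we may write $\xi'=A\xi$ with $\xi\sim\mathcal{CN}(0,\sigma^2I_N)$. Then $y=Au$, where $u=x_0+\xi$ has i.i.d. entries, and $v=P(u-\hat x)$.

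We identify $\mathbb C$ with $\mathbb R^2$. Matrix entries are then real $2\times2$ blocks, "diagonal" means block diagonal, and $e_j$ is the $j$-th block column of the identity. By Appendix A, $u_k=T(g_k)$ for a standard Gaussian $g\in\mathbb R^{2N}$. The map $T$ commutes with rotations and satisfies
$$\|T'\|\le C,\qquad\|T''(g_k)\|\le C(1+|g_k|).\tag{2}$$
For two inputs $u,u'$, monotonicity of the subdifferential gives ${\rm Re}\langle v'-v,\hat x'-\hat x\rangle\ge0$. Hence
$$\|v'-v\|^2\le{\rm Re}\langle v'-v,u'-u\rangle.\tag{3}$$
Thus $v$ is a well-defined, monotone, 1-Lipschitz function of $u$. It is equivariant under $\Gamma$, which contains the global phase rotations.

**Scales.** Put
$$L=\ell^{B+1},\qquad n=\lceil\ell^{4/5}\rceil,\qquad\delta=e^{-\ell^{1/20}},\qquad\kappa=2\ell^{3/2}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cL}$. This notion survives union bounds over $N^C$ events. A quantity is *negligible* if its norm is $O(e^{-c\ell^{1/20}})$, and $\approx$ means equality up to a negligible term. Multiplication by $L^C$ preserves negligibility.

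**Regular diagonals.** Let $D$ be a diagonal matrix function of one or several independent copies of $g$. It is *covariant* if applying $U\in\Gamma$ to all its arguments changes it to $UDU^{-1}$. It is *regular* if, in addition, $\|D\|\le1$ and $D$ is $\delta^{-2}$-Lipschitz in the Frobenius norm.

A *short polynomial* is a sum of $e^{O(n)}$ words of length $O(n)$ in $P$ and regular diagonals, with real coefficients of size at most $e^{O(n)}$. A superscript $(j)$ means that the $j$-th block of every diagonal factor is replaced by zero.

**Proposition 3.1 (entrywise freeness).** *For every short polynomial $F$ there is a deterministic $c_F\in\mathbb C$ such that the following hold w.o.p., for all $j\neq k$.*

1. $F^{(j)}_{jj}=c_F+O(N^{-b/2})$.
2. *$F_{jk}=O(N^{-b/2})$, also if blocks $j$ or $k$ of any diagonal factors are replaced by zero.*
3. *Suppose that the only diagonal in $F$ is $X$, with real scalar entries of law $\nu$. Let $s$ be the norm of $F$ evaluated at a free pair consisting of a variable of law $\nu$ and a projection of trace $\gamma$. Then $\|F_{jj}\|\le s+O(N^{-b/2})$.*

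Next let $q=\hat x+v$ and $\eta(q)=(1-\lambda/|q|)_+\,q/(1+\varepsilon)$. The optimality condition reads $\hat x_k=\eta(q_k)$. Let $J={\rm diag}(\eta'(q_k))$, with $\eta'=0$ on $|q|\le\lambda$. Then $0\preceq J\preceq I/(1+\varepsilon)$.

**Proposition 3.2 (stability).** *There are a $\Gamma$-invariant set $\mathcal G$, containing $u$ w.o.p., and an equivariant $L^C$-Lipschitz map $\tilde x:\mathbb C^N\to\mathbb C^N$ with the following properties on $\mathcal G$. The minimizer $\hat x$ is unique and equals $\tilde x$, and $\|P^\perp JP^\perp\|\le1-1/\kappa$. Under (C1), moreover,*
$$\|Pd\|^2\ge c\|d\|^2\quad\text{for all }d\text{ supported on }\{k:|v_k|\ge\lambda-\delta_0/2\}.\tag{4}$$

**Proposition 3.3 (linear response).** *There are a deterministic $\Lambda\in[c/\kappa,\gamma]$ and a symmetric short polynomial $\hat H$ such that w.o.p., for all $j$,*
$$\frac{\partial(\tilde x_j+v_j/\Lambda)}{\partial u}\approx\frac{\hat H^{(j)}_{j\cdot}}\Lambda,\qquad\hat H^{(j)}_{jj}\approx\Lambda I_2,\qquad\rho_{\rm CA}(\Lambda)\approx\frac{\gamma-\Lambda}{1-\Lambda}.\tag{5}$$

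### 3.2 Proof of Proposition 3.1

By transitivity $P_{jj}=\gamma$, so all entries of $\Psi$ are at most $\mu$. Also $\|\Psi\|\le1$ and
$$\Psi^2=(1-2\gamma)\Psi+\gamma(1-\gamma)I.\tag{6}$$
The mean of a covariant diagonal commutes with $\Gamma$. Its blocks therefore commute with rotations and are all equal. So the mean is a complex scalar, and it commutes with $\Psi$.

**Step 1: centered words.** A centered word is a product $W=\Psi D_1\Psi\cdots D_r\Psi$, where the $D_i$ are covariant, have mean zero and norm at most $1$, and are $K$-Lipschitz with $K=Cn\delta^{-2}$. Write $\|W\|_{\max}$ for the largest norm of a block. Let $b_r$ be the supremum of $(\mathbb E\|W\|_{\max}^L)^{1/L}$ over centered words with at most $r$ diagonals. We claim that
$$b_0\le\mu,\qquad b_r\le CrK^2\sqrt L\,b_{r-1}.\tag{7}$$

Write $W=W_i'D_iW_i''$. Since $\|W_i''\|\le1$, each real component of $W_{jk}$ has gradient of norm at most
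$$K\sum_i\Big(\sum_l\|(W_i')_{jl}\|^2\,\|(W''_i)_{lk}\|^2\Big)^{1/2}\le CK\sum_i\|W_i'\|_{\max}.$$
We use the Gaussian inequality $\|f-\mathbb Ef\|_p\le C\sqrt p\,\|\nabla f\|_p$ [20] with $p=L$. Taking the maximum over all entries costs a factor $(4N^2)^{1/L}\le C$. Hence $W-\mathbb EW$ contributes at most $CrK\sqrt L\,b_{r-1}$.

For the mean, we apply the Gaussian covariance formula to the centered factor $D_1$:
$$\mathbb EW=\sum_{i\ge2}\int_0^1\mathbb E\Big[\Psi\Big(\sum_a\partial_aD_1(g^s)\,V_i\,\partial_aD_i(g)\Big)W_i''\Big]ds.$$
Here $g^s$ is a copy of $g$ with correlation $s$, and $V_i$ is the centered word between $D_1$ and $D_i$.

Each component of the inner sum is a sum of four Hadamard products. In each, one factor is a component of $V_i$. The other is a product of two Jacobians, so it has operator norm at most $K^2$ and Frobenius norm at most $K^2\sqrt N$. Therefore
$$\|\mathbb EW\|_F\le CrK^2\sqrt N\,b_{r-1}.$$
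Since $\mathbb EW$ commutes with $\Gamma$, its block rows have equal Frobenius norms. Thus $\|\mathbb EW\|_{\max}\le CrK^2b_{r-1}$, which proves (7).

For $r=O(n)$ we obtain $b_r\le\mu\exp(O(\ell^{17/20}))$. By Markov's inequality, each such word satisfies $\|W\|_{\max}\le N^{-b+o(1)}$ w.o.p.

**Step 2: general words.** Every word is a combination of diagonals and of terms $DWD'$ with $W$ centered. To see this, multiply in the factors from left to right. A diagonal factor merges with $D'$. For a factor $P=\gamma I+\Psi$, write
$$DWD'\Psi=2DW\,\frac{D'-\mathbb ED'}2\,\Psi+DW\Psi\,\mathbb ED',$$
and reduce $W\Psi$ by (6).

Each multiplication creates at most four terms, with coefficients at most $2$. All diagonals remain covariant and $K$-Lipschitz, with norm at most $1$. There are $e^{O(n)}=N^{o(1)}$ terms in total. By Step 1, w.o.p. $F$ equals a diagonal plus a matrix with entries $O(N^{-b/2})$.

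**Step 3: modified blocks.** Apply the same expansion, with the same scalars, after setting some blocks at $j$ or $k$ to zero. Each diagonal changes in at most two blocks, by norm at most $2$. Replace the diagonals of a centered word one at a time, from the left. Each replacement changes an entry by at most $4\|W_i''\|_{\max}$, where $W''_i$ is unmodified. The remainder is therefore still $O(N^{-b/2})$, which gives the second claim.

In $F^{(j)}$, the $j$-th block of the diagonal part is built only from the scalars $\mathbb ED'$. It is deterministic and independent of $j$, which gives the first claim.

For the third claim, the same expansion holds for the free pair. By freeness, the conditional expectation onto $L^\infty(\nu)$ annihilates every term $DWD'$. So the diagonal part is the conditional expectation of $F$, and it is bounded by $s$ almost surely. ∎

### 3.3 Proof of Proposition 3.2

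Under (C2), the minimizer is unique and $\varepsilon^{-1/2}$-Lipschitz, and $J\preceq I/(1+\varepsilon)$. We take $\mathcal G=\mathbb C^N$ and $\tilde x=\hat x$.

Now assume (C1). Let $\chi$ equal $1$ on $[0,\lambda-\delta_0]$, equal $0$ on $[\lambda-\delta_0/2,\infty)$, and be linear in between. Put $\chi_k=\chi(|v_k|)$ and consider the Hermitian $N\times N$ matrices
$$X={\rm diag}(\chi_k),\qquad Y=P+X^2.$$
By (2) and (3), $X$ is covariant and $C$-Lipschitz. We first prove that $Y\succeq cI$ w.o.p.

**Step 1: low eigenvectors are delocalized.** We use the known spectrum of two free projections [21]. If $Q$ and $P^\perp$ are free, with traces $\gamma'\in(0,\gamma)$ and $1-\gamma$, then
$$\|QP^\perp\|=\sqrt{\gamma\gamma'}+\sqrt{(1-\gamma)(1-\gamma')}.$$
In the free model, $X^2\succeq I-Q$ for a projection $Q$ of trace at most $\gamma-\delta_0$. There,
$$Y\succeq2I-(Q+P^\perp)\succeq(1-\|QP^\perp\|)I\succeq c_0I,\qquad c_0=\delta_0^2/8.$$

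The polynomial $((2-s)/(2-c_0/2))^n$ is non-negative on $[0,2]$, at least $1$ on $[0,c_0/2]$, and at most $e^{-cn}$ on $[c_0,2]$. Let $\Pi$ be the spectral projection of the actual matrix $Y$ onto $[0,c_0/2]$. The third part of Proposition 3.1 gives
$$\max_k\Pi_{kk}\le L^{-2}\quad\text{w.o.p.}\tag{8}$$

**Step 2: there are no eigenvalues near zero.** For $0\le t\le L$, let $f=e^{-tY}$ and $h(t)=\mathbb E\|f\|_F^2$. Then $-h'(t)=2\,\mathbb E\,{\rm tr}(fYf)$. Let $(s_i,\phi_i)$ be the eigenpairs of $Y$. For $s_i\le s_j$,
$$|\langle\phi_i,\partial_af\,\phi_j\rangle|\le e^{-ts_i}\min\{t,(s_j-s_i)^{-1}\}\,|\langle\phi_i,\partial_aY\phi_j\rangle|.$$
Since $\partial_aY=2X\partial_aX$ and $X$ is $C$-Lipschitz,
$$\sum_a|\langle\phi_i,\partial_aY\phi_j\rangle|^2\le C\sum_k\chi_k^2|\phi_i(k)|^2|\phi_j(k)|^2.$$
Summed over all $j$, the right side is at most $Cs_i$, because $X^2\preceq Y$. Summed over those $j$ with $s_j\le c_0/2$, it is at most $Cs_iL^{-2}$ on the event (8).

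On this event, an index with $s_i\le c_0/4$ therefore contributes at most $Cs_ie^{-2ts_i}$ to $\sum_a\|\partial_af\|_F^2$. Any other index contributes at most $CL^2e^{-c_0t/2}$. Off the event, the whole sum is at most $CNL^2$. The Gaussian Poincaré inequality now gives
$$\mathbb E\|f-\mathbb Ef\|_F^2\le-Ch'(t)+CNL^2e^{-ct}.\tag{9}$$

Next, $\mathbb EX^2\succeq(1-\gamma)I$ and $\mathbb Ef$ is deterministic. Hence
$$(1-\gamma)\|\mathbb Ef\|_F^2\le\mathbb E\|X\,\mathbb Ef\|_F^2\le2\,\mathbb E\,{\rm tr}(fYf)+2\,\mathbb E\|f-\mathbb Ef\|_F^2.$$
Together with (9), this yields $h\le-Ch'+CNL^2e^{-ct}$ on $[0,L]$. Since $h(0)=N$ and $L\ge\ell^2$, Grönwall's inequality gives $h(L)\le e^{-c'L}$ for some $c'>0$. Consequently,
$$\mathbb P\big(\lambda_{\min}(Y)\le c'/4\big)\le e^{c'L/2}h(L)\le e^{-c'L/2}.$$
Let $\mathcal G_0=\{u:\lambda_{\min}(Y)>c'/4\}$. On this set (4) holds. Since $J$ is supported on the active cells, (4) also gives $\|P^\perp JP^\perp\|\le1-c$.

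**Step 3: Lipschitz continuity.** Take $u\in\mathcal G_0$, any $u'$, and corresponding minimizers. Put $d=\hat x'-\hat x$ and $\Delta=\|u'-u\|$. If $\chi_k>0$, then $\hat x_k=0$ and $|v_k|<\lambda-\delta_0/2$. The optimality conditions give
$$\Delta\|Pd\|-\|Pd\|^2\ge{\rm Re}\langle v'-v,d\rangle\ge\frac{\delta_0}2\sum_{k:\chi_k>0}|d_k|.$$
Thus $\|Pd\|\le\Delta$, and the last sum is at most $C\Delta^2$. It follows that
$$c\|d\|^2\le\|Pd\|^2+\|Xd\|^2\le C\Delta^2\big(1+\min\{\|d\|,\|\hat x'\|_\infty\}\big).\tag{10}$$
In particular, the minimizer is unique on $\mathcal G_0$, and $\|d\|\le C(\Delta+\Delta^2)$.

Comparison with $x=0$ gives $2\lambda\|\hat x\|_1\le\|u\|^2$. By transitivity and Markov's inequality, the event $\{u\in\mathcal G_0,\ |\hat x_k|\le C\}$ has probability at least $1/2$. By Gaussian concentration and (2), the input lies within distance $C\sqrt L$ of this event w.o.p. Hence $\|\hat x\|_\infty\le CL$ w.o.p.

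Let $\mathcal G=\mathcal G_0\cap\{\|\hat x\|_\infty\le CL\}$. By (10), $\hat x$ is $C\sqrt L$-Lipschitz on $\mathcal G$. Extend it by Kirszbraun's theorem, and average the extension over the compact group $\Gamma$ to make it equivariant. ∎

### 3.4 Proof of Proposition 3.3

**Step 1: exact identities.** For a diagonal $0\preceq D\preceq I$ with $\|P^\perp DP^\perp\|\le1-1/\kappa$, define
$$R(D)=(I-P^\perp D)^{-1},\qquad G(D)=DR(D),\qquad H(D)=P-PG(D)P.$$
We have
$$G(D)=D^{1/2}(I-D^{1/2}P^\perp D^{1/2})^{-1}D^{1/2},\qquad R(D)=I+P^\perp G(D).$$
So $\|G\|\le\kappa$ and $\|R\|\le1+\kappa$. The map $G$ is increasing, because it equals $(D^{-1}-P^\perp)^{-1}$ for invertible $D$. On $\mathcal G$, these definitions apply to all $0\preceq D\preceq J$.

Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. So almost everywhere on $\mathcal G$,
$$d\hat x=J(d\hat x+dv),\qquad dv=P(du-d\hat x),$$
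where $d\hat x$ denotes the differential of $\tilde x$. Hence $d\hat x=G(J)P\,du$ and $dv=H(J)\,du$. Solving only for the coordinates other than $j$ gives $dv=H(J^{(j)})(du-e_j\,d\hat x_j)$. In particular,
$$dv_j=H(J^{(j)})_{j\cdot}\,du-\Lambda_j\,d\hat x_j,\qquad\Lambda_j:=H(J^{(j)})_{jj}\preceq\gamma I_2.\tag{11}$$

We need two lower bounds.

- Under (C2), monotonicity gives $H(D)\succeq\frac\varepsilon{1+\varepsilon}P$ for $0\preceq D\preceq J$. So $H(J)_{jj}$ and $\Lambda_j$ are at least $c/\kappa$.
- Under (C1), compare $J^{(j)}$ with the coordinate projection onto its support. This shows that $\Lambda_j$ is at least the squared distance from column $j$ of $A$ to the span of the other active columns. By (4), $\Lambda_j\succeq cI_2$ whenever $|v_j|\ge\lambda-\delta_0/2$.

**Step 2: few cells lie near the threshold.** Put $\tilde q=\tilde x+v$. We show that
$$\mathbb P\big(\big||\tilde q_k|-\lambda\big|\le2\delta\big)\le C\kappa\delta+Ce^{-cL}.\tag{12}$$
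Let $p$ be the density of $u_k$. For any Lipschitz $\mathbb R^2$-valued function $V$ of $u$ with $|V|\le1$, integration by parts gives
$$\mathbb E\,{\rm div}_{u_k}V\le\mathbb E|\nabla\ln p(u_k)|\le C.$$

First take $V=\zeta(|v_k|)v_k/|v_k|$. Here $\zeta$ is smooth and non-decreasing, vanishes near zero, takes values in $[0,1]$, and satisfies $\zeta'\ge1/(6\delta)$ on $[\lambda-2\delta,\lambda+2\delta]$. The Jacobian of $V$ in $v_k$ is symmetric and positive semidefinite, so the divergence is non-negative by (3). By Step 1, it is at least $c/(\kappa\delta)$ on $\mathcal G\cap\{||v_k|-\lambda|\le2\delta\}$, provided that (C2) holds or $\hat x_k=0$. This proves (12) except for active cells under (C1).

For these cells take $V=\min\{|\tilde x_k|/(3\delta),1\}\,v_k/\lambda$. On $\mathcal G$, moving $u_k$ in the direction $\hat x_k/|\hat x_k|$ moves $\hat x_k$ by the same amount and leaves $v$ unchanged. So the divergence is non-negative on $\mathcal G$, and at least $1/(3\delta)$ if $0<|\hat x_k|\le2\delta$. Off $\mathcal G$ it is at least $-L^C/\delta$. This completes the proof of (12).

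**Step 3: smoothing and polynomial approximation.** Let $S$ be the diagonal with blocks
$$S_k=\min\{(|\tilde q_k|-\lambda)_+/\delta,\,1\}\;\eta'(\tilde q_k).$$
Let $\Theta$ be the diagonal given by a piecewise linear function of $|\tilde q_k|$ that equals $1$ within $\delta$ of $\lambda$ and vanishes beyond $2\delta$. Both are regular. On $\mathcal G$ we have $0\preceq S\preceq J$ and $J-S=(J-S)\Theta$.

Chebyshev approximation gives a polynomial $\pi$ of degree $n$ that approximates $1/(1-s)$ on $[0,1-1/\kappa]$ with error $C\kappa e^{-cn/\sqrt\kappa}$. This error is negligible. Since $\pi$ is bounded on $[0,1/2]$, its coefficients are at most $e^{O(n)}$. Replacing $G(S)$ by $S\,\pi(P^\perp S)$ defines short polynomials $\hat R$ and $\hat H$. On $\mathcal G$,
$$\hat R^{(j)}\approx R(S^{(j)}),\qquad\hat H^{(j)}\approx H(S^{(j)})$$
in operator norm.

The identity $G(D)-G(D')=R(D)^T(D-D')R(D')$ gives
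$$\big\|(H(J^{(j)})-H(S^{(j)}))e_j\big\|\le(1+\kappa)\,r_j,\qquad r_j:=\|\Theta^{(j)}R(S^{(j)})Pe_j\|_F.\tag{13}$$
Apply Proposition 3.1 to $P\hat R^T\Theta^2\hat RP$. It shows that w.o.p. all $r_j^2$ are negligibly close to one deterministic number. To bound that number, we use
$$R(S^{(j)})Pe_j=R(S)Pe_j-R(S)P^\perp e_j\,S_j\,\big(R(S^{(j)})P\big)_{jj}.$$
This gives $\sum_jr_j^2\le C\kappa^4\|\Theta\|_F^2$ on $\mathcal G$. By (12), $\mathbb E\|\Theta\|_F^2/N$ is negligible. Hence the deterministic number is negligible, and so is every $r_j$ w.o.p. By (13) and symmetry of $H$,
$$H(J^{(j)})_{j\cdot}\approx\hat H^{(j)}_{j\cdot}\quad\text{for all }j,\text{ w.o.p.}$$

By Proposition 3.1 again, w.o.p. all $\Lambda_j$ are negligibly close to one deterministic complex scalar. They are symmetric, so this scalar can be taken to be a real number $\Lambda\le\gamma$. Step 1 gives $\Lambda\ge c/\kappa$. Indeed, under (C1), either some cell is active, or $J=0$ and $\Lambda_j=\gamma I_2$. Since $\|G(J)\|\le\kappa$, equation (11) now gives the first two relations in (5).

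**Step 4: the equation for $\Lambda$.** Let $C_k=(G(J)P)_{kk}$, which vanishes at inactive cells. At an active cell, $dv_k=E_k\,d\hat x_k$. Here $E_k$ is the Hessian of the penalty, with eigenvalues $\varepsilon$ and $\varepsilon+\lambda/|\hat x_k|$. Equation (11) gives $(E_k+\Lambda_k)C_k=\Lambda_k$. Therefore
$$\frac1{2N}\sum_k{\rm tr}\,C_k\approx\rho_{\rm CA}(\Lambda).$$
Equation (11) also gives $H(J)_{kk}=\Lambda_k(I_2-C_k)$. On the other hand, $P^2=P$ implies that the real trace of $H(J)$ is $2M-\sum_k{\rm tr}\,C_k$. Comparing the two expressions yields
$$\Lambda(1-\rho_{\rm CA}(\Lambda))\approx\gamma-\rho_{\rm CA}(\Lambda),$$
which is the last relation in (5). ∎

### 3.5 Proof of Theorem 2.4

**Step 1: Gaussian coupling.** Define
$$z=(P/\Lambda-I)(u-\tilde x).$$
This function is $L^C$-Lipschitz, and it has mean zero by phase equivariance. On $\mathcal G$ we have $\hat x+v/\Lambda=x_0+\xi+z$.

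Let $D_T$ be the diagonal with blocks $T'(g_k)$, after each $g_k$ is projected onto the disc of radius $L$. By (2), $D_T/C$ is regular, and w.o.p. the projection has no effect. By (5), the $2\times2N$ Jacobian of $z_j$ with respect to $g$ satisfies
$$\nabla z_j\approx\Lambda^{-1}(\hat HD_T)^{(j)}_{j\cdot}\quad\text{w.o.p.}$$
By Proposition 3.1, its blocks in the columns $\mathcal I$ are negligible.

Realize $g$ as the value at time $1$ of a Brownian motion $(\mathsf B_t)$ with filtration $(\mathcal F_t)$. The Clark–Ocone formula gives
$$z_{\mathcal I}=\int_0^1a_t\,d\mathsf B_t,\qquad a_t=\mathbb E[\nabla z_{\mathcal I}\mid\mathcal F_t].$$
Let $g'$ be a copy of $g$ that is conditionally independent of it given $\mathcal F_t$. Then
$$a_ta_t^T=\mathbb E\big[\nabla z_{\mathcal I}(g)\,\nabla z_{\mathcal I}(g')^T\mid\mathcal F_t\big].$$
The pair $(g,g')$ is a linear function of three independent standard Gaussian vectors. We may therefore apply Proposition 3.1 to $\hat H(g)D_T(g)D_T(g')^T\hat H(g')$. It shows that w.o.p., uniformly in $t$, the matrix inside the expectation is negligibly close to a deterministic complex multiple of the identity. It is always bounded by $L^C$.

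Let $\mathcal E_t$ be the exceptional event and put $\omega(t)=\mathbb E\|a_t\|_F^2/m$. Let $a_t^\circ$ be $a_t$ with the columns $\mathcal I$ set to zero. Since $a_ta_t^T$ is symmetric, we obtain
$$\|a_t-a_t^\circ\|^2+\big\|a_t^\circ a_t^{\circ T}-\tfrac12\omega(t)I\big\|\le Ce^{-c\ell^{1/20}}+L^C\,\mathbb P(\mathcal E_t\mid\mathcal F_t).\tag{14}$$

Choose a measurable polar decomposition $a_t^\circ=(a_t^\circ a_t^{\circ T})^{1/2}O_t$, where $O_t$ has orthonormal rows that vanish in the columns $\mathcal I$. Set
$$Z_{\mathcal I}=\int_0^1\sqrt{\omega(t)/2}\;O_t\,d\mathsf B_t.$$
By Lévy's characterization, $\int O\,d\mathsf B$ is a Brownian motion independent of the coordinates $\mathcal I$ of $\mathsf B$. So the $Z_j$ are i.i.d. $\mathcal{CN}(0,\omega)$ and independent of $u_{\mathcal I}$. Here $\omega=\int_0^1\omega(t)\,dt=\mathbb E|z_j|^2$, which does not depend on $j$.

The quadratic variation of $z_{\mathcal I}-Z_{\mathcal I}$ is at most $C$ times the integral of the right side of (14). By Markov's inequality it is negligible w.o.p. The exponential martingale inequality then gives
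$$z_{\mathcal I}\approx Z_{\mathcal I}\quad\text{w.o.p.}\tag{15}$$

Finally, generate each pair $(x_{0,k},\xi_k)$ from its conditional law given $u_k$, using independent randomness. Then the variables $w_j=\xi_j+Z_j$ are i.i.d. $\mathcal{CN}(0,\tau_N)$ with $\tau_N=\sigma^2+\omega$. They are independent of $(x_{0,j})_{j\in\mathcal I}$.

**Step 2: the estimated coefficient.** The function $s\mapsto\rho_{\rm CA}(s)-(\gamma-s)/(1-s)$ increases on $(0,1)$ with slope at least $1-\gamma$. It is non-negative at $\gamma$, and by (5) it is negligible at $\Lambda\geq c/\kappa$. Hence w.o.p. $\hat\Lambda$ exists and $\hat\Lambda\approx\Lambda$. Since $|v_j|\le L$ w.o.p., (15) gives $\hat x_j^{\rm d}\approx x_{0,j}+w_j$ for $j\in\mathcal I$.

**Step 3: the estimated variance.** Put $\rho_*=(\gamma-\Lambda)/(1-\Lambda)$. On $\mathcal G$ we have $\hat x_j=\eta_\Lambda(u_j+z_j)$, where
$$\eta_\Lambda(r)=\frac{(\Lambda|r|-\lambda)_+}{\Lambda+\varepsilon}\,\frac r{|r|}.$$
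Moreover, $\rho_{\rm CA}(\Lambda)$ is the average over $k$ of $\frac12{\rm tr}\,\eta_\Lambda'(u_k+z_k)$. This trace is bounded, and it is Lipschitz apart from one jump on a circle of radius $\lambda/\Lambda\le L^C$. Since $u_j+Z_j$ has a bounded density, transitivity, (5) and (15) give
$$\tfrac12\,\mathbb E\,{\rm tr}\,\eta'_\Lambda(u_j+Z_j)\approx\rho_*.$$

The variables $u_j,\tilde x_j,z_j,Z_j$ have fourth moments at most $L^C$, so exceptional events contribute negligibly to second moments. Gaussian integration by parts yields
$$\mathbb E\,{\rm Re}[\bar z_j(u_j-\tilde x_j)]\approx-\mathbb E\,{\rm Re}[\bar Z_j\,\eta_\Lambda(u_j+Z_j)]\approx-\rho_*\omega.$$
The definition of $z$ also gives the identity
$${\rm Re}\langle z,u-\tilde x\rangle=-\|z\|^2+\frac{\|Pz\|^2}{1-\Lambda}.$$
Therefore $\mathbb E\|Pz\|^2/N\approx(1-\Lambda)(1-\rho_*)\omega=(1-\gamma)\omega$. Since $Pz=(1-\Lambda)v/\Lambda$ on $\mathcal G$,
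$$\omega\approx\frac{(1-\Lambda)^2}{(1-\gamma)\Lambda^2}\,\frac{\mathbb E\|v\|^2}N.$$
By (2), (3) and Gaussian concentration, $\|v\|^2/N\approx\mathbb E\|v\|^2/N$ w.o.p. Thus $\hat\sigma_w^2\approx\tau_N$ w.o.p. As $Ce^{-cL}\le e^{-\ell^B}$ for large $N$, the theorem follows. ∎

## 4 Examples

### 4.1 Radar matrices covered by the theorem

Each matrix below is a partial Fourier matrix on a finite abelian group. For compression rates bounded away from $0$ and $1$, only the coherence needs checking. For a random design, the results apply to every realization that meets the coherence bound.

1. **Missing pulses.** For uniformly chosen rows, Hoeffding's inequality gives $\mu=O(\sqrt{\ell/N})$ with probability tending to one. For prime $N$, the rows indexed by quadratic residues form a deterministic example, with $\mu\le(\sqrt N+1)/(2N)$ by the Gauss sum.
2. **Frequency agility.** Take a fixed number $F\ge2$ of carriers and i.i.d. uniform frequency codes $f_t$. The narrowband model has entries $N^{-1/2}e^{2\pi\mathrm i(pf_t/F+qt/M)}$, with columns indexed by $(p,q)\in\mathbb Z_F\times\mathbb Z_M$. Columns with equal $p$ are orthogonal. For the others, Hoeffding's inequality again gives $\mu=O(\sqrt{\ell/N})$ with probability tending to one.
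3. **Sub-Nyquist radar.** The coherence of a Kronecker product is at most the largest coherence of a factor. Products of the matrices above are therefore covered when every factor has size at least a fixed power of $N$.

### 4.2 Proof of Proposition 2.6

Let $r\asymp\ell^{2/3}$ be prime, and let $A_0$ be the quadratic residue matrix with $r$ columns. Let $A$ be the Kronecker product of a full Fourier matrix with $A_0$. It has the same $P$ as $I\otimes A_0$, so the LASSO splits into independent blocks.

Take $\sigma=1$, $\lambda=4$, $\varepsilon=0$, and Gaussian targets of variance $\sigma_x^2>1$ and density $\rho=\sigma_x^{-2}$. Condition (C1) holds by the first criterion of Proposition 2.3, whose proof does not use the coherence.

Condition on $x_{0,j}=0$. Let $a$ be the corresponding column of $A_0$, let $y_0$ be the data of its block, and put $t=21\sqrt\ell$. With probability $\rho^{r-1}$, all other cells of the block contain targets. In that case $y_0$ is Gaussian with covariance $I+\sigma_x^2(I-aa^H)$, whose eigenvalues lie in $[\sigma_x^2/2,\,1+\sigma_x^2]$. Hence
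$$\mathbb P(\|y_0-ta\|\le1\mid x_{0,j}=0)\ge e^{-Cr\ln r-2(t+1)^2/\sigma_x^2}=N^{-882/\sigma_x^2-o(1)}.$$
The remaining blocks are independent of this event. With probability tending to one they have total energy at most $3N/2$, and then $\|y\|^2\le2N$.

On the intersection of these events, $\|v\|^2\le2N$, so at most $N/8$ cells are active. This gives $\hat\Lambda\ge1/4$ and $\hat\sigma_w^2\le65$. Comparison with the vector equal to $t$ at $j$ and zero elsewhere shows that the block solution has $\ell_1$ norm at most $t+1$. The condition $|v_j|\le4$ then gives
$$\gamma|\hat x_j|\ge\gamma t-5-\mu(t+1).$$
So $|\hat x_j^{\rm d}|^2\ge|\hat x_j|^2\ge t^2/4>65\ell$, and a false alarm occurs. It remains to choose $\sigma_x^2>882/\beta$. ∎

## 5 Conclusion

For incoherent transitive designs and admissible i.i.d. scenes, under (C1) or (C2), the replica threshold of CROD has vanishing relative error in every cell at all polynomially small false alarm rates. False alarms in different cells are asymptotically independent. Row-orthogonality and vanishing coherence alone do not give this guarantee.

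Three limitations remain. The exact complex LASSO is not covered when (C1) fails, and there our result needs the vanishing ridge term. The critical coherence between $\ell^{-1/3}$ and $N^{-b}$ is not determined. Finally, the proved convergence rate is slow, so the result does not certify a numerical threshold at a given $N$.

## Appendix A: Construction of the map $T$

The density of $u_k$ is radial, and we write it as $p(|u|)$. Tweedie's formula gives $\nabla\ln p=-2(u-\mathbb E[x\mid u])/\sigma^2$. By Definition 2.2,
$$|(\ln p)'(t)|\le C(1+t)\ \text{ for all }t,\qquad(\ln p)'(t)\le-ct\ \text{ for }t\ge C.$$
Thus $p(t)\le Ce^{-ct^2}$, and $p$ is bounded below on compact sets. As a Gaussian convolution, it has bounded derivatives of every order. These bounds are uniform over admissible laws.

Define $\psi$ by $\mathbb P(|u_k|>\psi(r))=e^{-r^2/2}$, and set $T(g)=\psi(|g|)g/|g|$. We have $\mathbb P(|u_k|\le t)=t^2h(t^2)$ with $h$ smooth and positive. So $T$ has uniformly bounded first and second derivatives on compact sets.

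Let $f(t)=2\pi tp(t)$ be the density of $|u_k|$. For large $t$, $\mathbb P(|u_k|>t)\le Cf(t)/t$. Anderson's inequality gives $\mathbb P(|u_k|>t)\ge e^{-t^2/\sigma^2}$, so $\psi(r)\ge cr$. For large $r$, therefore,
$$\psi'=\frac{r\,\mathbb P(|u_k|>\psi)}{f(\psi)}\le C,\qquad\psi''=\psi'\Big(\frac1r-r-\frac{f'(\psi)}{f(\psi)}\psi'\Big)=O(r).$$
This proves (2).

## Appendix B: Proof of Proposition 2.3

**First criterion.** Compare the LASSO objective at $\hat x$ with its values at $0$ and at $x_0$. By transitivity,
$$\mathbb E|v_j|^2\le\gamma\sigma^2+\min\{\gamma\,\mathbb E|x|^2,\ 2\lambda\,\mathbb E|x|\}\le\gamma(\lambda^2-c_1).$$
Markov's inequality gives (C1) for a small enough $\delta_0$.

**Second criterion.** Let $\hat x^\varepsilon$ and $v^\varepsilon$ correspond to $\varepsilon=\ell^{-3/2}$, and let $\hat x$ and $v$ correspond to the LASSO. Monotonicity of the subdifferential gives
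$$\|v-v^\varepsilon\|^2\le\varepsilon\,{\rm Re}\langle\hat x^\varepsilon,\hat x-\hat x^\varepsilon\rangle\le\varepsilon\|\hat x^\varepsilon\|_\infty\|u\|^2/(2\lambda).$$
Each entry of $\hat x^\varepsilon$ has mean zero and is $C\varepsilon^{-1/2}$-Lipschitz in $g$. Hence $\mathbb E\|\hat x^\varepsilon\|_\infty^2\le C\ell/\varepsilon$, and
$$\mathbb E|v_j-v_j^\varepsilon|^2\le C\sqrt{\varepsilon\ell}\to0.$$

The ridge problem satisfies (C2). By (15), $v_j^\varepsilon/\Lambda\approx u_j+Z_j$ w.o.p. whenever $\hat x^\varepsilon_j=0$. By Appendix A, the density of $u_j+Z_j$ is at most a constant times a centered circular Gaussian density. It therefore gives mass $O(s)$ to every centered annulus of relative width $s$. Consequently,
$$\mathbb P(|v_j|>\lambda-\delta_0)\le\mathbb P(|v_j^\varepsilon|>\lambda-2\delta_0)+o(1)\le\gamma-c_1+C\delta_0+o(1).$$
A small enough $\delta_0$ gives (C1). ∎
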